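# Tight time–ratio tradeoffs for MIN SET COVER under parameterized hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A greedy phase followed by an exact phase approximates MIN SET COVER on $n$ elements and $m$ sets within ratio $r$ in time $2^{O(n/e^r)}\mathrm{poly}(m,n)$. We prove that the base $e$ is optimal if and only if the Parameterized Inapproximability Hypothesis holds in its search form. If that hypothesis fails, every base is attainable. Algorithms are randomized throughout, including in the hypotheses, and the degree of the polynomial may not depend on $r$.

Assuming only that W[1] has no randomized fixed-parameter algorithms, we prove two further bounds for every computable, nondecreasing, unbounded $g$. First, $e^r$ cannot be replaced by $2^{rg(r)}$. Second, no algorithm that is fixed-parameter in the solution size $K$ achieves ratio $\ln(m+n)/g(K)$. Under randomized reductions, this removes the $\log\log$ factor from the best earlier bound for parameterized set cover.

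## 1 Introduction

An instance of MIN SET COVER is a family $\mathcal S$ of $m$ subsets of an $n$-element ground set $C$. The goal is to cover $C$ with as few members of $\mathcal S$ as possible. We write opt for this minimum and set $d=m+n$.

Dynamic programming solves the problem in time $2^nd^{O(1)}$. The greedy algorithm achieves ratio $1+\ln n$ in polynomial time, and ratio $(1-\varepsilon)\ln n$ is **NP**-hard [9, 10]. Bourgeois, Escoffier and Paschos [4] asked for the relationship between time and ratio across the whole range between these extremes. They showed that stopping the greedy algorithm early and finishing exactly gives ratio $r$ in time $2^{O(n/e^r)}d^{O(1)}$. Cygan, Kowalik and Wykurz [8] obtained ratio $1+\ln t$ in time $2^{n/t}d^{O(1)}$, also with weights.

Lower bounds for this tradeoff have relied on the Exponential Time Hypothesis (ETH), in some cases together with the Projection Games Conjecture [6, 7]. They concern ratios $(1-\gamma)\ln n$ and do not address constant ratios. Moreover, ETH has recently been refuted [1, 24]. As a result, MIN SET COVER is now solvable exactly in time $2^{o(n)}d^{O(1)}$ when all sets have size $o(\log n)$ [5]; see also [17]. It is therefore natural to ask whether the greedy tradeoff can now be beaten on general instances.

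We answer this question in terms of parameterized complexity. In that area, inapproximability of MIN SET COVER was developed in [15, 19], among other works. The strongest bounds we know are due to Guruswami and Ren [13] and to Lin and Zheng [21]. They prove W[1]-hardness for ratios of order $\log d/\log\log d$. Lin and Zheng ask whether the same holds for $\log d/g(K)$, where $K$ is the solution size and $g$ is some computable function.

We use the following conventions. Algorithms are randomized and succeed with probability at least $2/3$. The letter $F$ denotes a computable function, not always the same one. We write $[N]=\{1,\dots,N\}$, and $\log$ is the binary logarithm. A *scheme of rate* $\sigma$ is an algorithm that, given an instance and an integer $r\ge1$, finds an $r$-approximate cover in time
$$F(r)\,2^{\sigma(r)n}\,d^{\,c},$$
where the constant $c$ does not depend on $r$. The scheme has *base* $b$ if $\sigma(r)=O(b^{-r})$. The schemes of [4, 8] have base $e$.

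A *CSP* has $k$ variables over a domain $[N]$, with $N\ge2$, and a list of $p$ constraints given by their tables. Constraints may be repeated. Its parameter is $\kappa=k+p$. We consider two hypotheses.

- **PIH.** For some $\delta>0$, no algorithm running in time $F(\kappa)N^{O(1)}$ finds, in every satisfiable CSP of arity two, an assignment violating at most a fraction $\delta$ of the constraints.
- **Hypothesis W.** No algorithm decides in time $F(k)N^{O(1)}$ whether an $N$-vertex graph has a $k$-clique.

The first is the search form of the Parameterized Inapproximability Hypothesis [22]. It follows from the usual decision form, taken against randomized algorithms. The second is the randomized form of FPT $\ne$ W[1].

In Section 2 we prove that, under PIH, no scheme has base larger than $e$. The same reduction excludes ratio $(1-\varepsilon)\ln t$ in time $2^{O(n/t)}d^{O(1)}$ for every efficiently computable, nondecreasing, unbounded $t=t(n)\le n/\log n$. In Section 3 we prove the converse: if PIH fails, there are schemes of every base. So PIH is exactly the assumption needed for the optimality of $e$.

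In Section 4 we assume only Hypothesis W. We show that the rate cannot decrease like $2^{-rg(r)}$ for a computable, nondecreasing, unbounded $g$, and we answer the question of [21] under randomized reductions. Section 5 transfers the latter result to MIN DOMINATING SET. Finally, the derivation of PIH in [12] starts from ETH, so in Section 6 we adapt it to start from the assumed exponential hardness of quadratic equations over $\mathbb F_2$.

For constant ratios, our hard instances have $m$ exponential in $n$, with a small exponent. We claim no constant-ratio lower bound for instances with $m=n^{O(1)}$, or for algorithms whose degree in $m$ grows with $r$.

## 2 Lower bounds under PIH

### 2.1 A reduction with few elements

We need a ground set of size roughly $e^r\log N$ and a family of $N^{O(1)}$ sets, with an exponent independent of $r$. Parallel repetition would make this exponent grow with $r$. Instead, we let each set carry a weighted sum of all the variables. For a suitable choice of weights, the sets of a small cover that carry the same sum will have to agree on all their common variables.

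Encoding an assignment by its linear combinations goes back, in this setting, to work on cliques [14, 20]. The random partitions in step 3 below are the partition systems of [10, 23].

Fix a rational $s\in(0,1)$ and set $\beta=\beta(s)=(1-s)^{-1/s}$. Note that $\beta(s)\to e$ as $s\to0$. Let $\Phi$ be a CSP in which every constraint $j\in[p]$ involves a set $I_j$ of exactly $h$ variables. Given an integer $r\ge1$, reduction `RED1` works as follows.

1. Set $q=kp^2(r+1)^3$ and $Y=\{0,\dots,2kqN\}$. A *key* is a vector $a\in[q]^k$.
2. A *piece* is a tuple $\pi=(j,a',u,z)$, where $j\in[p]$, $a'\in[q]^{[k]\setminus I_j}$, $u\in[N]^{I_j}$ satisfies constraint $j$, and $z\in\{0,\dots,kqN\}$. The piece is *active* at every key $a$ that extends $a'$. Its *label* at such a key is
$$\pi(a)=z+\sum_{i\in I_j}a_iu_i\in Y.$$
3. Draw independent uniform functions $\varphi_1,\dots,\varphi_M:Y\to[p]$, where
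$$M=\left\lceil\beta^{r+1}\big((r+1)p\ln(p|Y|+1)+3\big)\right\rceil.$$
4. Output the ground set $C=[q]^k\times[M]$ and, for every piece $\pi=(j,a',u,z)$, the set
$$S_\pi=\{(a,\ell):\ \pi\text{ is active at }a\text{ and }\varphi_\ell(\pi(a))=j\}.$$

**Proposition 1.** *Let $K=pq^{k-h}$ and $\Lambda=(2\kappa r)^{5\kappa}$. The output of `RED1` satisfies*
$$n\le\Lambda\beta^{r+1}\log N,\qquad m\le\Lambda N^{h+1}.\tag{1}$$
*If $\Phi$ is satisfiable, then $\mathrm{opt}\le K$. With probability at least $19/20$, every cover of size at most $rK$ can be decoded into an assignment satisfying more than $sp$ constraints. Construction and decoding take time polynomial in the bounds (1).*

**Proof.** We have $q\le(2\kappa r)^3$ and $p|Y|+1\le(2\kappa r)^5N$. Hence $M\le\beta^{r+1}(2\kappa r)^4\log N$. Since $n=q^kM$ and $m\le pq^{k-h}N^h(kqN+1)$, the bounds (1) follow.

Let $x$ satisfy $\Phi$. For every $j$ and $a'$, take the piece with $u=x|_{I_j}$ and $z=\sum_{i\notin I_j}a'_ix_i$. Each of these $K$ pieces has label $a\cdot x$ at every key $a$ where it is active. An element $(a,\ell)$ is therefore covered by the active piece whose constraint is $\varphi_\ell(a\cdot x)$.

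We next identify the property of the random functions that we need. Call a set $R\subseteq Y\times[p]$ *thin* if $|R|\le(r+1)p$ and every section $R_y=\{j:(y,j)\in R\}$ has at most $sp$ elements. A function $\varphi$ *avoids* $R$ if $\varphi(y)\notin R_y$ for all $y$. By convexity, $1-\xi\ge\beta^{-\xi}$ for $0\le\xi\le s$. So a uniform function avoids a given thin set with probability
$$\prod_y\left(1-\frac{|R_y|}{p}\right)\ge\beta^{-|R|/p}\ge\beta^{-(r+1)}.$$
There are at most $(p|Y|+1)^{(r+1)p}$ thin sets. By the choice of $M$, with probability at least $1-e^{-3}>19/20$, every thin set is avoided by some $\varphi_\ell$. Assume from now on that this holds.

Let $\mathcal P$ be a family of at most $rK$ pieces whose sets cover $C$. Call a key *light* if at most $(r+1)p$ pieces of $\mathcal P$ are active at it. Each piece is active at a fraction $q^{h-k}$ of the keys, so on average at most $rp$ pieces of $\mathcal P$ are active at a key. By Markov's inequality, at least a fraction $1/(r+1)$ of the keys are light.

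A key has a *collision in direction* $i$ if two pieces of $\mathcal P$ are active at it, have the same label there, and assign different values to variable $i$. Consider a line in direction $i$, that is, $q$ keys differing only in coordinate $i$. A piece involving variable $i$ is active either on the whole line or nowhere on it. Hence, if the line contains a light key, at most $(r+1)p$ such pieces of $\mathcal P$ are active on it.

Along the line, the label of such a piece is an affine function of $a_i$ with slope $u_i$. Two affine functions with different slopes agree at most once. So the line contains at most $(r+1)^2p^2/2$ keys with a collision in direction $i$. Summing over lines and directions, the fraction of keys that are light and have a collision is at most
$$\frac{k(r+1)^2p^2}{2q}=\frac1{2(r+1)}.$$
Consequently, some light key $a$ has no collision.

Let $R$ consist of the pairs $(\pi(a),j)$, where $\pi\in\mathcal P$ is active at $a$ and $j$ is its constraint. Then $|R|\le(r+1)p$. Every element $(a,\ell)$ is covered, so no $\varphi_\ell$ avoids $R$. Thus $R$ is not thin, and $|R_y|>sp$ for some $y$.

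Since $a$ has no collision, the active pieces of $\mathcal P$ with label $y$ agree on their common variables. Any assignment extending their values satisfies all the constraints in $R_y$. The decoder finds such an assignment by trying all pairs $(a,y)$. ∎

### 2.2 Optimality of the greedy approach

**Theorem 1.** *Assume PIH.*

1. *No scheme has base $b>e$.*
2. *Let $0<\varepsilon<1$. Let $t(n)$ be a nondecreasing, unbounded, positive integer function, computable in time $n^{O(1)}$, with $t(n)\le n/\log n$ for large $n$. Then no algorithm running in time $2^{O(n/t(n))}d^{O(1)}$ achieves ratio $(1-\varepsilon)\ln t(n)$ for all large $n$.*

**Proof.** Let $\delta$ be a rational constant for which PIH holds, and let $\Phi_0$ be a satisfiable CSP of arity two. For a constant $\tau$, let $\Phi$ have one constraint for each $\tau$-tuple of constraints of $\Phi_0$, namely their conjunction. By adding dummy variables, make every arity exactly $h=2\tau$. Let $\kappa$ be the parameter of $\Phi$, and set $s=(1-\delta)^\tau$.

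An assignment satisfying a fraction $\rho$ of $\Phi_0$ satisfies a fraction $\rho^\tau$ of $\Phi$. By Proposition 1, with probability at least $19/20$, any $r$-approximate cover of the output of `RED1` gives an assignment violating less than a fraction $\delta$ of $\Phi_0$. Success can be checked and amplified by repetition. To contradict PIH, it thus suffices to find such a cover in time $F(\kappa)N^{O(1)}$ for some $r$.

For part 1, suppose that a scheme has rate $\sigma(r)\le Ab^{-r}$. Choose $\tau$ so that $\beta<b$. For fixed $\kappa$, the factor $\Lambda$ is polynomial in $r$. We can therefore compute $r=r(\kappa)$ such that $Ab^{-r}\Lambda\beta^{r+1}\le1$. By (1), $\sigma(r)n\le\log N$ and $d\le F(\kappa)N^{h+1}$. The scheme then runs in time $F(\kappa)N^{1+c(h+1)}$, as required.

For part 2, choose $\tau$ so that $(1-\varepsilon)\ln\beta\le1-\varepsilon/2$. We may assume that $N$ exceeds any given computable function of $\kappa$, since otherwise exhaustive search solves $\Phi_0$.

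Let $n'$ be the least positive integer with $n'/t(n')\ge\log N$. Then $\log N\le n'\le N$. Minimality of $n'$ and monotonicity of $t$ give $n'/t(n')\le\log N+1$. Set $T=t(n')$ and $r=\lceil(1-\varepsilon)\ln T\rceil$.

For fixed $\kappa$, the factor $\Lambda$ is polylogarithmic in $T$, and $T\ge t(\lceil\log N\rceil)$. So we may assume $\Lambda\beta^2\le T^{\varepsilon/2}$. By (1),
$$n\le\Lambda\beta^2T^{1-\varepsilon/2}\log N\le T\log N\le n',\qquad m\le N^{h+2}.$$
Add copies of one element until the ground set has exactly $n'$ elements. This does not change the covers. The assumed algorithm now finds an $r$-approximate cover in time $N^{O(1)}$. ∎

## 3 A faster scheme if PIH fails

Suppose that PIH fails, and fix a rational $\delta\in(0,1/4)$. Let `A` be an algorithm running in time $F(\kappa)N^{O(1)}$ that violates at most a fraction $\delta$ of the constraints of any satisfiable CSP of arity two. On other inputs, we stop `A` at its time bound.

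We use `A` to replace the greedy phase. Karthik, Lee and Manurangsi [16] reduced maximum coverage to binary CSPs. Steps 2 and 3 below give a version of such a reduction, and step 1 groups the sets so that the optimum need not be small.

Procedure `Partial` takes integers $k$ and $K$ and a set $U\subseteq C$ of size $\nu\ge2k^2/\delta$. Set $\ell=\lceil\nu/k\rceil$ and $w=\lfloor\delta\nu/(2k^2)\rfloor$.

1. If $K\le k$, set $p=K$ and $\mathcal F=\{S\cap U:S\in\mathcal S\}$. Otherwise set $p=2k$, and let $\mathcal F$ consist of the subsets of $U$ of size at most $\ell$ that can be covered by at most $\lceil K/k\rceil$ sets.
2. Partition $U$ into blocks $U_1,\dots,U_k$ of size at most $\ell$. Introduce variables $X_1,\dots,X_p$ ranging over $\mathcal F$. For each $j\le k$, introduce a variable $\chi_j$ ranging over the maps $U_j\to\{0,\dots,p\}$.
3. Enumerate the matrices of nonnegative integers $(w_{ij})_{i\le p,\,j\le k}$ with $(1-\delta)\nu\le w\sum w_{ij}\le\nu$. For each one, run `A` on the CSP that has, for all $i$ and $j$, exactly $w_{ij}$ copies of the constraint
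$$|\chi_j^{-1}(i)|=w\,w_{ij}\quad\text{and}\quad\chi_j^{-1}(i)\subseteq X_i.$$
4. Among the assignments found, take one that maximizes $|X_1\cup\dots\cup X_p|$. Return the sets covering these $X_i$ as in step 1.

The ranges of the variables are embedded in a common domain. A value outside the intended range violates all its constraints and is ignored in step 4.

**Lemma 1.** *`Partial` returns at most $4K$ sets, and at most $K$ sets if $K\le k$. If $U$ can be covered by $K$ sets, then with probability at least $2/3$ the returned sets cover at least $(1-2\delta)\nu$ elements of $U$. The running time is $F(k)\big((3k)^{\nu/k}(m+\nu)\big)^{c'}$, where $c'$ depends only on $\delta$.*

**Proof.** The bounds on the number of sets follow from step 1, because $2k\lceil K/k\rceil\le4K$ when $K>k$.

Suppose that $K$ sets cover $U$. We claim that $p$ members of $\mathcal F$ cover $U$. This is clear if $K\le k$. Otherwise, partition $U$ into at most $K$ parts, each contained in one set of the cover, and list the elements part by part. Cut the list after every $\ell$-th element and after every $\lceil K/k\rceil$-th part. This produces at most $2k$ intervals, all of which belong to $\mathcal F$.

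So $U$ has a partition into classes $Z_1,\dots,Z_p$, possibly empty, each contained in a member of $\mathcal F$. Take $w_{ij}=\lfloor|Z_i\cap U_j|/w\rfloor$. The rounding loses at most $pkw\le\delta\nu$ elements. Hence this matrix is considered in step 3, and its CSP is satisfiable.

The sets $\chi_j^{-1}(i)$ are pairwise disjoint in every assignment. If `A` succeeds on this CSP, the $X_i$ it finds therefore cover at least $(1-\delta)w\sum w_{ij}\ge(1-2\delta)\nu$ elements.

For the running time, each CSP has at most $3k$ variables and at most $\nu/w\le4k^2/\delta$ constraints. Its parameter and the number of matrices are thus bounded in terms of $k$ and $\delta$. Since $\nu\le k\ell$, the set $U$ has at most $(ek)^\ell$ subsets of size at most $\ell$. Dynamic programming over these subsets computes their minimum covers. All ranges have size at most $m+(3k)^\ell$, and the bound follows. ∎

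Given $b>1$, fix $\delta$ so that also $2\delta\le b^{-4}$. On input $r$, algorithm `Cover` proceeds as follows.

1. Choose $k=k(r)$ such that $c'\log(3k)/k\le b^{-r}$.
2. For each $K\in[n]$:
   - run $\lfloor(r-1)/4\rfloor$ rounds, each applying `Partial` to the uncovered elements and keeping the best of $O(\log(2r))$ trials;
   - stop the rounds early if fewer than $2k^2/\delta$ elements remain;
   - abandon $K$ if a round leaves more than a fraction $2\delta$ of its input uncovered;
   - otherwise, cover the remaining elements optimally by dynamic programming.
3. Output the smallest cover obtained.

**Theorem 2.** *If PIH fails, then for every $b>1$, `Cover` is a scheme of base $b$.*

**Proof.** Consider the iteration $K=\mathrm{opt}$. By Lemma 1, with probability at least $2/3$ no round is abandoned. The resulting cover has size at most $4K\lfloor(r-1)/4\rfloor+K\le rK$.

By the choice of $k$, each call to `Partial` takes time $F(r)2^{n/b^r}d^{c'}$. Since $4\lfloor(r-1)/4\rfloor\ge r-4$, the exact phase always receives at most $\max\{2k^2/\delta,\,b^{4-r}n\}$ elements. Hence the rate is $O(b^{-r})$. ∎

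Theorems 1 and 2 together give a statement with no assumption.

**Corollary 1.** *The following are equivalent:*

1. *PIH fails.*
2. *Some scheme has base larger than $e$.*
3. *For every $b>1$, some scheme has base $b$.*

## 4 Lower bounds without PIH

We now reduce directly from the clique problem, and we keep the optimum bounded independently of the ratio. By the standard reduction, we may assume that the input graph $G$ has $N\ge21$ vertices, partitioned into independent sets $V_1,\dots,V_k$ with $k\ge3$.

The sets of our instance will be triangles. Each element will be a random certificate that the triangles missing it do not include all the triangles of any $k$-clique. Naming the vertices of $L$ triangles within such a certificate would take about $L\log L$ bits. To use only $O_k(L)$ bits, we first make all small subgraphs sparse. Each vertex then needs to describe only a bounded number of its neighbors.

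### 4.1 Making small subgraphs sparse

Set $P=\binom k2$ and $Q=\lceil N^{1/P}\rceil$, so that $N\le Q^P\le2^PN$. Color the edges of $G$ independently and uniformly with $Q$ colors. For each vector $\gamma=(\gamma_{ij})_{i<j}\in[Q]^P$, let $G_\gamma$ keep, between $V_i$ and $V_j$, only the edges of color $\gamma_{ij}$. Let $G'$ be the disjoint union of all the graphs $G_\gamma$.

**Lemma 2.** *The graph $G'$ has a $k$-clique if and only if $G$ has one. With probability at least $19/20$, every set of $v\le N^{1/(2k^2)}$ vertices of $G'$ spans at most $3k^2v$ edges.*

**Proof.** A $k$-clique of $G$ has exactly one edge between any two parts, so it survives in some $G_\gamma$. Conversely, every $G_\gamma$ is a subgraph of $G$.

The second claim is a first-moment computation. Fix $v\le Q^{1/4}$. The probability that some $G_\gamma$ has $v$ vertices spanning at least $6Pv$ edges is at most
$$Q^P\,N^v\,(v^2)^{6Pv}\,Q^{-6Pv}\le Q^{P-2Pv}\le N^{-v}.$$
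The sum over $v\ge1$ is at most $1/20$. We have $N^{1/(2k^2)}\le Q^{1/4}$ and $6P\le3k^2$, so the claim follows by adding up the edges over the graphs $G_\gamma$. ∎

### 4.2 Covering by triangles

Set $W=12k^2$, and let $L$ be an integer with $1\le L\le N^{1/(2k^2)}/3$. A *test* is drawn by making the following independent choices for every vertex $v$ of $G'$:

- a level $\lambda(v)$, equal to the number of initial heads in $3L$ tosses of a fair coin;
- a uniform function $\psi_v:V(G')\to[W]$;
- a uniform simple graph $\Gamma_v$ on $[W]$, replaced by the empty graph if it contains a $(k-1)$-clique.

A test orders the vertices by increasing level, with ties broken in a fixed way. Consider a triangle $\{v,u,u'\}$ whose first vertex is $v$. It *covers* the test if $\psi_v(u)$ and $\psi_v(u')$ are equal or are nonadjacent in $\Gamma_v$.

Reduction `RED2` builds $G'$ and draws
$$n=2^{433k^4L}\lceil\log N\rceil\tag{2}$$
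independent tests, which form the ground set. It outputs one set for each triangle of $G'$, consisting of the tests that the triangle covers. Thus $m\le2^{k^2}N^4$, and the construction takes time $F(k)(nN)^{O(1)}$.

**Proposition 2.** *If $G$ has a $k$-clique, the output of `RED2` has a cover of size at most $k^3$. Otherwise, with probability at least $9/10$, it has no cover of size at most $L$.*

**Proof.** Suppose that $G'$ has a $k$-clique, and take its $\binom k3$ triangles. Given a test, let $v$ be the first vertex of the clique. If none of these triangles covered the test, $\psi_v$ would map the other $k-1$ vertices to a $(k-1)$-clique of $\Gamma_v$. No such clique exists, so the triangles form a cover.

Suppose now that $G'$ has no $k$-clique and satisfies the sparsity conclusion of Lemma 2. Fix a family $\mathcal T$ of at most $L$ triangles. Let $X_0$ be the set of their vertices, so $|X_0|\le3L$.

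We peel $X_0$ by degrees, as in [2]. Let $X_{j+1}$ consist of the vertices of $X_j$ with more than $W$ neighbors in $X_j$. The average degree of $G'[X_j]$ is at most $W/2$, so $|X_{j+1}|\le|X_j|/2$. For $v\in X_j\setminus X_{j+1}$, set $\lambda^*(v)=j$, and let $D_v$ be the set of neighbors of $v$ in $X_j$. Then $|D_v|\le W$, and
$$\sum_{v\in X_0}(\lambda^*(v)+1)=\sum_j|X_j|\le2|X_0|.\tag{3}$$

Choose an injection $\psi^*_v:D_v\to[W]$. Let $\Gamma^*_v$ be the graph on $[W]$ whose edges are the images of the edges of $G'[D_v]$. It has no $(k-1)$-clique, since such a clique together with $v$ would give a $k$-clique of $G'$.

Say that a test *fits* $\mathcal T$ if, for all $v\in X_0$, we have $\lambda(v)=\lambda^*(v)$, $\psi_v|_{D_v}=\psi_v^*$ and $\Gamma_v=\Gamma^*_v$. No triangle of $\mathcal T$ covers such a test. Indeed, if $v$ is the first vertex of the triangle, the other two are adjacent vertices of $D_v$, so their images are adjacent in $\Gamma_v$.

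By (3), a random test fits $\mathcal T$ with probability at least
$$\left(2^{-2}\,W^{-W}\,2^{-W^2/2}\right)^{|X_0|}\ge2^{-W^2|X_0|}\ge2^{-432k^4L}.$$
There are at most $(m+1)^L$ families $\mathcal T$. By (2), the probability that one of them covers all the tests is at most
$$(m+1)^L\exp\left(-2^{k^4L}\log N\right)\le\frac1{20}.$$
Adding the failure probability in Lemma 2 completes the proof. ∎

### 4.3 Consequences for running time

**Theorem 3.** *Assume Hypothesis W. Let $g$ be a computable, nondecreasing, unbounded, positive integer function.*

1. *No scheme has rate $\sigma(r)\le2^{-rg(r)}$ for all large $r$.*
2. *No algorithm running in time $F(K)d^{O(1)}$ distinguishes instances with $\mathrm{opt}\le K$ from instances with*
$$\mathrm{opt}>K\max\left\{1,\frac{\ln d}{g(K)}\right\}.$$

**Proof.** In each case we use the supposed algorithm to decide whether $G$ has a $k$-clique. As before, we may assume that $N$ exceeds any given computable function of $k$. In particular, the values of $L$ chosen below are admissible for `RED2`. If its output has no cover at all, we answer no.

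For part 1, compute a sufficiently large $r=r(k)$ with $g(r)\ge433k^7$, and take $L=rk^3$. By (2), $\sigma(r)n\le\lceil\log N\rceil$, so the scheme runs in time $F(k)N^{O(1)}$. Answer yes if it returns a cover of size at most $L$. By Proposition 2, this answer is correct with probability at least $2/3$.

For part 2, take $L=\lfloor(\log N)/k^4\rfloor$. Compute $z=z(k)$ with $g(zk^3)\ge1000k^7$. Form the disjoint union of $z$ copies of the output of `RED2`, and set $K=zk^3$. For large $N$, this instance has $d\le N^{435}$, so $\ln d\le302\log N$. Hence
$$K\max\left\{1,\frac{\ln d}{g(K)}\right\}\le z\max\left\{k^3,\frac{0.302\log N}{k^4}\right\}\le zL.$$
If $G$ has a $k$-clique, then $\mathrm{opt}\le K$. Otherwise $\mathrm{opt}>zL$ with probability at least $9/10$. After reducing its error by repetition, the supposed algorithm decides the clique problem in time $F(k)N^{O(1)}$. ∎

The function $g$ in part 2 may grow arbitrarily slowly. The next proposition, which is close in spirit to [16], shows that replacing it by a constant would establish PIH.

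**Proposition 3.** *If PIH fails, then for every $\varepsilon>0$, given $K\ge\mathrm{opt}$, a cover of size at most $(1+\varepsilon\ln n)K$ can be found in time $F(K)d^{O(1)}$.*

**Proof.** Fix $\delta$ with $4\delta\le e^{-1/\varepsilon}$, and choose $k\ge2$ with $K\log(3k)\le k$. Sample $\nu=\lceil(2/\delta)(k^2+K\ln d)\rceil$ uncovered elements uniformly and independently, treating repetitions as distinct elements. Apply `Partial` to the sample. By Lemma 1, this takes time $F(K)d^{O(1)}$ and returns at most $K$ sets.

Consider a family that misses more than a fraction $4\delta$ of the uncovered elements. By the Chernoff bound, it misses at most $2\delta\nu$ sampled elements with probability at most $e^{-\delta\nu/2}\le e^{-4}d^{-K}$. There are at most $d^K$ families of at most $K$ sets. So, with probability at least $1/2$, the returned sets miss at most a fraction $4\delta$ of the uncovered elements.

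Run $\lfloor\varepsilon\ln n\rfloor+1$ such rounds, keeping the best of $O(\log d)$ trials in each. With probability at least $2/3$, no element remains uncovered. ∎

We do not know whether PIH excludes ratio $(1-\varepsilon)\ln n$ in time $F(K)d^{O(1)}$. Theorem 1 does not give this, because the value of $K$ in `RED1` grows with $r$.

## 5 Application to MIN DOMINATING SET

Given a feasible instance $(C,\mathcal S)$, build the usual graph on $\mathcal S\cup C$: make $\mathcal S$ a clique, and join every set to its elements. Every cover is a dominating set. Conversely, a dominating set becomes a cover, of no larger size, when each of its vertices in $C$ is replaced by a set containing that element. The graph has $d$ vertices, so Theorem 3 gives the following.

**Corollary 2.** *Assume Hypothesis W, and let $g$ be as in Theorem 3. No algorithm running in time $F(K)|V|^{O(1)}$ distinguishes graphs $(V,E)$ with a dominating set of size at most $K$ from graphs with none of size at most $K\max\{1,\ln|V|/g(K)\}$.*

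Theorem 1 does not transfer in this way, because $|V|$ counts the sets as well as the elements. In fact, the new satisfiability algorithms solve MIN DOMINATING SET exactly in time $2^{o(|V|)}$ [18].

## 6 A gap-free basis for PIH

Guruswami, Lin, Ren, Sun and Wu [12] derived PIH from ETH using Hadamard codes with vector-valued symbols. Their method also applies to dense systems of quadratic equations, for which we know no subexponential algorithm.

We use the linearity test of [3] in the following form [11, Chapter 2]. If a map $H$ between finite abelian groups is at relative distance $\Delta$ from the nearest homomorphism, then $H(\alpha)+H(\alpha')\ne H(\alpha+\alpha')$ with probability at least $\min\{\Delta/2,1/6\}$, for independent uniform $\alpha$ and $\alpha'$.

**Proposition 4.** *Suppose that, for some $\gamma>0$, no algorithm decides the solvability of $\nu$ quadratic equations in $\nu$ unknowns over $\mathbb F_2$ in time $O(2^{\gamma\nu})$. Then PIH holds, and so do the conclusions of Theorem 1.*

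**Proof.** Fix a constant $k$ and pad the system so that $\nu=k\ell$. Split the unknowns into blocks $x_1,\dots,x_k\in\mathbb F_2^\ell$. Since $\xi^2=\xi$ in $\mathbb F_2$, the system can be written as
$$\sum_{i,j}B_{(a,i,j)}(x_i,x_j)=c_a\qquad(a\in[k]),$$
where each $B_\theta$, $\theta\in[k]^3$, is a bilinear map with values in $\mathbb F_2^\ell$.

Introduce vectors $z_{\theta,i,j}$, intended to equal $B_\theta(x_i,x_j)$. Let $y_1,\dots,y_J$ list all the vectors $x_i$ and $z_{\theta,i,j}$, so $J=k+k^5$. We test a table $H:\mathbb F_2^J\to\mathbb F_2^\ell$, intended to be $H(\alpha)=\sum_i\alpha_iy_i$. Write $\widehat H(\alpha)=H(\alpha+\rho)+H(\rho)$, with a fresh uniform $\rho$ each time. The test accepts if the following three checks pass.

1. For uniform $\alpha,\alpha'$, check that $H(\alpha)+H(\alpha')=H(\alpha+\alpha')$.
2. For uniform $u,v\in\mathbb F_2^k$ and $\lambda\in\mathbb F_2^{k^3}$, check that
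$$\Big(\sum_\theta\lambda_\theta B_\theta\Big)\big(\widehat H(u),\widehat H(v)\big)=\widehat H(\lambda\otimes u\otimes v).$$
Here $u$ and $v$ are placed on the $x$-coordinates, and the tensor on the $z$-coordinates.
3. For uniform $\mu\in\mathbb F_2^k$, check that $\widehat H(\alpha_\mu)=\sum_a\mu_ac_a$, where $\alpha_\mu$ selects the coordinates $z_{(a,i,j),i,j}$ with $\mu_a=1$.

The test reads 11 symbols. If the system is solvable, the intended table is always accepted.

Conversely, suppose that $H$ is rejected with probability at most $1/200$. By check 1, $H$ is within distance $1/100$ of the encoding of some list $(x,z)$. Each value $\widehat H(\alpha)$ therefore agrees with that encoding with probability at least $49/50$.

If some $z_{\theta,i,j}$ differs from $B_\theta(x_i,x_j)$, then on the exact encoding the two sides of check 2 differ by a nonzero trilinear function of $(\lambda,u,v)$. Check 2 would then fail with probability at least $1/8-3/50>1/200$. So all the $z_{\theta,i,j}$ are correct. If $x$ were not a solution, check 3 would fail with probability at least $1/2-1/50$. Hence the system is solvable.

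Now build a CSP of arity two. It has one variable for each entry of $H$, and one variable for each outcome of the test's random choices, holding 11 symbols. Each outcome has 11 constraints. The $i$-th requires that the 11 symbols be accepted and that the $i$-th symbol equal the corresponding entry of $H$.

This CSP is satisfiable if the system is solvable. Otherwise, every assignment violates more than a fraction $1/2200$ of its constraints. Its parameter depends only on $k$, and its domain has size $N=2^{11\nu/k}$. If PIH failed, the algorithm for $\delta=1/2200$ would therefore decide the system in time $O(2^{c\nu/k})$, with $c$ independent of $k$. Taking $k>c/\gamma$ contradicts the assumption. ∎
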